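# A SHORT PROOF OF THE 3/4 BOUND FOR LINEAR PROGRAMMING ROUNDING IN MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Williamson proved that, for weighted MAX SAT, the better of Johnson's algorithm and randomized rounding attains 3/4 of the value of the linear programming relaxation. We give a shorter proof of their theorem, valid for all clause lengths and all nonnegative weights. It shows directly that what randomized rounding loses on a clause is at most what fair coins gain on that clause over 1/2. The only tools are two terms of inclusion–exclusion and the inequality $t(1-t)\le 1/4$. The latter inequality also gives a separate short proof that a single rounding, with probabilities $\frac14+\frac12y_i$, achieves the same guarantee. Neither proof uses concavity, an exponential estimate, or a case distinction on the length of a clause.

**Key words.** MAX SAT, approximation algorithm, randomized rounding, inclusion–exclusion, integrality gap

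**AMS subject classifications.** 68W25, 90C27, 90C05

## 1. Introduction.

In MAX SAT we are given boolean variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$ with weights $w_j\ge0$. Each clause is a nonempty set of *literals* $x_i$ or $\bar x_i$, and it is satisfied when one of them is true. We seek a truth assignment that satisfies as much weight as possible. An *$\alpha$-approximation algorithm* runs in polynomial time and always achieves at least $\alpha$ times the optimum.

Johnson [7] obtained $\alpha=\frac12$ with an algorithm that can be viewed as a derandomization of fair coin tosses. Yannakakis [15] reached $\frac34$ using network flows. Goemans and Williamson [6] then showed that it suffices to take the better of Johnson's assignment and the one given by randomized rounding [11] of a linear program. Their proof of this theorem [6, Theorem 4.1] has four steps for a clause of length $k$:

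1. the arithmetic/geometric mean inequality for $k$ numbers;
2. the concavity of $1-(1-z/k)^k$;
3. the estimate $(1-1/k)^k\le 1/e$;
4. separate checks for $k=1$, $k=2$ and $k\ge3$.

This is still the standard argument; see [2, 14] and the recent summary in [4].

Goemans and Williamson also reach $\frac34$ with a single rounding, in which a linear programming value $y$ becomes a probability $f(y)$. Their shortest analysis places $f(y)$ between $1-4^{-y}$ and $4^{y-1}$. It uses the mean inequality to show that such an $f$ exists, and then the concavity of $1-4^{-y}$. For the linear choice $f(y)=\frac14+\frac12y$ they again need the mean inequality, concavity and an estimate for each $k$.

A later line of work, due to Poloczek and Schnitger [8], van Zuylen [13], Buchbinder et al. [3] and Poloczek et al. [9, 10], obtains $\frac34$ by greedy algorithms that need no linear program. Its analyses follow a potential function through hybrids of the computed solution and an optimal one. The closest of these to our work is the deterministic linear programming rounding in [10, Section 4]. It attains a quarter of the total weight plus half the value of the relaxation, and its key lemma also comes down to $4y(1-y)\le1$.

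This note proves the theorem of Goemans and Williamson without any of the four steps above. We never estimate the ratio achieved by randomized rounding alone. Instead we compare both algorithms with one quantity, the sum $D$ of the pairwise products of the (suitably lowered) literal values in a clause. Rounding loses at most $D$, and fair coins gain at least $D$. The algorithms are those of [6], and bounds of the same form appear in [10]; our contribution is the analysis. Its ingredients, Bonferroni's inequality and the expected weight of a random cut, are classical. Quadratic lower bounds on clause probabilities are also used in semidefinite rounding, for example in [4].

Section 2 recalls the relaxation and the derandomization. Section 3 proves the main theorem. Section 4, which is independent of Section 3, treats algorithms that round only once. Section 5 contains some remarks.

## 2. The Linear Program and the Probabilistic Method.

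The material in this section is standard and follows [6]. A vector $y\in[0,1]^n$ gives each literal a *value*, namely $y(x_i)=y_i$ and $y(\bar x_i)=1-y_i$. The relaxation is

$$
(LP)\qquad
\begin{aligned}
\text{Max}\quad&\sum_j w_jz_j\\
\text{subject to:}\quad&\sum_{\ell\in C_j}y(\ell)\ge z_j&&1\le j\le m,\\
&y\in[0,1]^n,\quad z\in[0,1]^m.
\end{aligned}
$$

Write $Z^*_{LP}$ for its optimal value, $Z^*_{IP}$ for the MAX SAT optimum, and $W=\sum_jw_j$. Every truth assignment gives a feasible solution of the same weight, so

$$Z^*_{IP}\le Z^*_{LP}\le W.$$

An optimal solution $(y^*,z^*)$ can be found in polynomial time. Since the constraint matrix has entries $0,\pm1$, Tardos' algorithm [12] finds one in strongly polynomial time.

For $p\in[0,1]^n$, let $\hat W(p)$ be the expected satisfied weight when the variables are set independently, with $x_i$ true with probability $p_i$. This quantity is computable in polynomial time and is affine in each $p_i$. We may therefore move $p_1,\dots,p_n$ in turn to the better of $0$ and $1$ without decreasing it. This is the method of conditional probabilities [1]. It finds an assignment of weight at least $\hat W(p)$ deterministically.

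It remains to bound the probability that a single clause is satisfied. A clause containing both $x_i$ and $\bar x_i$ is always satisfied and meets every bound below trivially. We may thus assume that the literals of the clause belong to distinct variables, so that they are set independently.

## 3. The Better of Two Assignments.

**Theorem 3.1** (Goemans and Williamson). *For any MAX SAT instance, let $(y^*,z^*)$ be an optimal solution of $(LP)$, and put $\hat W_1=\hat W(\frac12,\dots,\frac12)$ and $\hat W_2=\hat W(y^*)$. Then*

$$\max(\hat W_1,\hat W_2)\ \ge\ \frac{\hat W_1+\hat W_2}{2}\ \ge\ \frac14W+\frac12Z^*_{LP}\ \ge\ \frac34Z^*_{LP}.$$

*Proof.* The outer inequalities are immediate. For the middle one, fix a clause $C_j$ with literal values $v_1,\dots,v_k$ under $y^*$, and let $z=z_j^*$. We show that its two probabilities of being satisfied add up to at least $\frac12+z$:

$$\bigl(1-2^{-k}\bigr)+\Bigl(1-\prod_i(1-v_i)\Bigr)\ \ge\ \frac12+z.\tag{1}$$

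Multiplying by $w_j/2$ and summing over $j$ then gives the theorem.

Lowering a $v_i$ cannot increase the left side of (1), so we may assume $\sum_iv_i=z$. Put $D=\sum_{h<i}v_hv_i$. The first two terms of inclusion–exclusion give[^1]

$$1-\prod_i(1-v_i)\ \ge\ z-D.\tag{2}$$

Now set the literals by fair coins, and let $t$ be the total value of the true ones. The product $t(z-t)$ is the sum of $v_hv_i$ over the pairs $h<i$ whose coins differ, so its expectation is $D/2$. This product never exceeds $z^2/4\le\frac14$. It vanishes when all the coins agree, which has probability $2\cdot2^{-k}$. Hence $D/2\le\frac14(1-2\cdot2^{-k})$, that is,

$$1-2^{-k}\ \ge\ \frac12+D.\tag{3}$$

Adding (2) and (3) gives (1). ∎

[^1]: This is Bonferroni's inequality. If $N$ counts how many of $k$ independent events with probabilities $v_i$ occur, take expectations in $\mathbf 1[N\ge1]\ge N-\binom N2$, which holds for every integer $N\ge0$.

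Apply the method of conditional probabilities to both vectors and keep the better assignment. Its weight is at least $\frac34Z^*_{LP}\ge\frac34Z^*_{IP}$, which gives the following.

**Corollary 3.2.** *Weighted MAX SAT has a deterministic $\frac34$-approximation algorithm, and every instance satisfies $Z^*_{LP}\le\frac43Z^*_{IP}$.*

## 4. Rounding Only Once.

We next consider the probabilities $p_i=f(y_i)$ for two functions $f$ introduced in [6, Theorems 5.3 and 5.4]. In both theorems below, $(y,z)$ is any feasible solution of $(LP)$ and the variables are set independently.

**Theorem 4.1.** *If $f(v)=\frac14+\frac12v$, then each clause $C_j$ is satisfied with probability at least $\frac14+\frac12z_j\ge\frac34z_j$.*

**Theorem 4.2.** *If*

$$f(v)=\begin{cases}\frac14+\frac34v&\text{for }0\le v\le\frac13,\\[2pt] \frac12&\text{for }\frac13\le v\le\frac23,\\[2pt] \frac34v&\text{for }\frac23\le v\le1,\end{cases}$$

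*then each clause $C_j$ is satisfied with probability at least $\frac34z_j$.*

Either theorem, applied to $(y^*,z^*)$, proves Corollary 3.2 again. The proof of Theorem 4.2 is left out of [6] because of its many cases, and the reader is referred there to [5]. We derive both theorems from one observation: as long as a union of independent events has probability below $\frac34$, each event overlaps the preceding ones in probability at most $\frac14$.

**Lemma 4.3.** *If $A_1,\dots,A_k$ are independent events with probabilities $a_1,\dots,a_k$, where $k\ge1$, then*

$$\Pr[A_1\cup\dots\cup A_k]\ \ge\ \min\Bigl(\frac34,\ a_1+\sum_{i\ge2}\bigl(a_i-\tfrac14\bigr)\Bigr).$$

*Proof.* Suppose that the union has probability less than $\frac34$. For $i\ge2$, let $B=A_1\cup\dots\cup A_{i-1}$ and $b=\Pr[B]$. By independence,

$$\Pr[A_i\cap B]\cdot\Pr[\bar A_i\cap\bar B]=a_i(1-a_i)\,b(1-b)\le\frac1{16}.$$

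The second factor on the left exceeds $\frac14$, so the first is at most $\frac14$. Adding $A_i$ to $B$ therefore raises the probability by at least $a_i-\frac14$. Now sum over $i\ge2$. ∎

Both functions satisfy $f(1-v)=1-f(v)$. A literal of value $v$ is thus true with probability $f(v)$, whether or not it is negated. Let $v_1,\dots,v_k$ be the literal values in $C_j$, so that $z_j\le\min(1,\sum_iv_i)$.

*Proof of Theorem 4.1.* With $a_i=\frac14+\frac12v_i$, the bound of Lemma 4.3 is $\min(\frac34,\ \frac14+\frac12\sum_iv_i)\ge\frac14+\frac12z_j$. ∎

*Proof of Theorem 4.2.* If two literals have value at least $\frac13$, then each is true with probability at least $\frac12$, and the clause is satisfied with probability at least $\frac34$. Otherwise, number the literals so that $v_i<\frac13$ for $i\ge2$. Then $f(v_i)-\frac14=\frac34v_i$ for $i\ge2$, while $f(v_1)\ge\frac34v_1$. Lemma 4.3 gives the bound $\min(\frac34,\ \frac34\sum_iv_i)\ge\frac34z_j$. ∎

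## 5. Concluding Remarks.

The constant $\frac34$ is best possible for $(LP)$. As noted in [6], the four clauses of length two on $x_1,x_2$, with unit weights, have $Z^*_{LP}=4$ and $Z^*_{IP}=3$.

The proof of Theorem 3.1 involves only pairs of literals, so it needs less than full independence. It is enough that:

- the first assignment has pairwise independent fair bits, and its distribution is invariant under complementing all of them;
- the second assignment has pairwise independent bits with means $y_i^*$.

To see this, note that a literal value can be lowered by intersecting the event that the literal is true with a fresh independent event. This preserves pairwise independence, which is all that (2) and the computation of the mean of $t(z-t)$ require. By the invariance, the events "all literals false" and "all literals true" have a common probability $q$. So (3) holds with $q$ in place of $2^{-k}$, and $1-q$ is the probability that the first assignment satisfies the clause.

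We have not reproved the auxiliary $1-1/e$ bound of [6], which is no longer needed, or the full families of rounding functions in Theorems 5.2 and 5.3 of that paper. It would be interesting to know whether a variant of Lemma 4.3 covers those families as well.
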